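# Sharp Limits on State Tracking Performance for a Class of Piecewise Affine Systems with Self-Switching Reference Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model reference adaptive control of piecewise affine systems can guarantee a steady-state tracking error proportional to the size $\bar d$ of an unmatched disturbance, provided that the reference model switches together with the plant. We determine what is possible when the reference model switches on its own state. We consider minimum-phase systems in a normal form shared by all subsystems. The regions are defined by an output of relative degree $\nu$, the disturbance may enter up to $k$ integrators away from the input, and the internal dynamics jump at a rest point on a facet. For bounded references with a dwell time, the best worst-case error has exact order $\bar d^{1/k}$ as $\bar d\to0$. On simple partitions, which include slabs and generic Voronoi partitions, preview of the reference changes the order to exactly $\bar d^{(\nu-1)/(\nu+k-2)}$. Without a dwell time, and with internal dynamics stable under arbitrary switching, the order on simple partitions is $\bar d^{1/k}$ with or without preview. For $k\ge2$, a four-quadrant example is strictly worse. The lower bounds allow known parameters and unbounded inputs, while the matching controllers need neither.

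## 1. Introduction

Piecewise affine (PWA) systems describe processes whose dynamics change when the state moves from one region to another. Tracking control of such systems faces a difficulty that has no linear counterpart. The plant and the reference can be arbitrarily close and still lie in different regions, where they follow different vector fields.

Much of the work on model reference adaptive control (MRAC) avoids this difficulty by driving the reference model with the indicator functions of the plant (Sang and Tao, 2012; Kersting and Buss, 2017). In this setting, Liu and Buss (2021) extend set-theoretic MRAC (Arabi and Yucelen, 2019) to PWA systems. Under a dwell time condition, they confine the state tracking error within a prescribed bound despite unmatched disturbances. The final value of the bound can be chosen proportional to the disturbance size $\bar d$. They present the shared indicator functions as involving no loss of generality. However, a reference model driven in this way changes its course whenever the disturbance moves the plant across a boundary. It need not produce the trajectory obtained by running the model on its own.

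Independent switching has been studied by other means. The adaptive controllers of di Bernardo et al. (2013, 2016) allow it for systems in control canonical form, where all differences between subsystems are matched. Convergence-based designs give asymptotic tracking for classes of known PWA systems (van de Wouw and Pavlov, 2008). Saccon et al. (2014) analyse perturbed event times to first order at transversal events. Schürmann et al. (2020) design a reference together with a feedback that aims to keep a disturbed discrete-time system on its mode sequence. Fractional powers are known to arise at grazing in uncontrolled impact systems (Nordmark, 1991). To our knowledge, the best accuracy that feedback can guarantee under independent switching and unmatched disturbances has not been determined.

This paper makes two contributions for the class of systems defined in Section 2. First, we show that no controller can carry the linear guarantee over to self-switching references. Suppose that the internal dynamics jump at a rest point on a facet, and that disturbances act in all directions, as in Liu and Buss (2021). If the switching output has relative degree $\nu$, every causal controller then has worst-case error at least of order $\bar d^{1/(\nu-1)}$, however long the dwell time is. Second, we construct controllers that attain this order. For simple partitions we also find the exact orders with preview of the reference and, if the internal dynamics are stable under arbitrary switching, without a dwell time. None of the designs assumes a dwell time for the plant, and all allow sliding modes.

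Section 2 formulates the problem. Section 3 proves the lower bounds, Section 4 gives the matching controllers, and Section 5 contains two examples.

*Notations:* $\|\cdot\|$ is the Euclidean norm and $\bar\Omega$ is the closure of $\Omega$. The letters $c$ and $C$ denote positive constants that may depend on the system data, but not on $\bar d$, the time, the reference trajectory or the disturbance. We write $f\asymp g$ if $cg\le f\le Cg$ for all small $\bar d$. We fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

## 2. Preliminaries and Problem Statement

Let $\mathbb R^p$ be divided into disjoint convex regions $\Omega_i$, $i\in\mathcal I=\{1,\dots,s\}$, with $s\ge2$. Each $\Omega_i$ contains the open ball of radius $\varrho>0$ around an operating point $y_i^*$. The state is $x=(\xi,z)\in\mathbb R^n$, where $\xi=(y_1,\dots,y_\nu)$, $y_j\in\mathbb R^p$ and $\nu\ge2$. The output $y=y_1$ selects the region. The plant is

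$$
\begin{aligned}
\dot y_j&=y_{j+1}+d_j,\qquad j<\nu,\\
\dot y_\nu&=\sum_i\chi_i\,(a_i(x)+\Gamma_iu_i)+d_\nu,\\
\dot z&=\sum_i\chi_iF_i(x)+d_z,\qquad F_i(x)=Z_iz+G_i\xi+g_i .
\end{aligned}\tag{1}
$$

Here $u_i\in\mathbb R^p$ is the input applied in region $i$. The affine maps $a_i$ and the matrices $\Gamma_i$ are unknown.

A solution consists of a locally absolutely continuous $x$, inputs, and measurable weights $\chi_i\ge0$ with $\sum_i\chi_i=1$ and $\chi_i(t)=0$ whenever $y(t)\notin\bar\Omega_i$. Thus $\chi_i=1$ in the interior of $\Omega_i$. Ordinary switching and sliding in the sense of Filippov (1988) are both covered.

Fix $q\in\{1,\dots,\nu-1\}$ and put $k=\nu-q$. A disturbance is *admissible* if it is continuous, $\|d\|\le\bar d$, and $d_j=0$ for $j<q$. The bound $\bar d\in(0,1]$ is known. Disturbances of unrestricted direction correspond to $q=1$ and $k=\nu-1$.

The reference system is

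$$
\begin{aligned}
\dot y_{m,j}&=y_{m,j+1},\qquad j<\nu,\\
\dot y_{m,\nu}&=\sum_i\chi_{mi}\,(a_{mi}(x_m)+\Gamma_{mi}r),\\
\dot z_m&=\sum_i\chi_{mi}F_i(x_m),
\end{aligned}\tag{2}
$$

with affine $a_{mi}$ and invertible $\Gamma_{mi}$. The maps $F_i$ are the same as in (1), as the matching equations of MRAC require. The weights $\chi_{mi}$ obey the rule above with $y_m=y_{m,1}$ in place of $y$.

Fix $R>0$ and $\tau\ge0$. A solution of (2) on $[0,\infty)$ is *admissible* if $\|x_m\|,\|r\|\le R$ and its weights have dwell time $\tau$. For $\tau>0$, this means that they are $\{0,1\}$-valued and right-continuous, with switching instants $t_1<t_2<\cdots$ at least $\tau$ apart. For $\tau=0$, it imposes no restriction.

**Assumption 1 (minimum phase).** There are $K,\alpha>0$ such that the transition matrix of $\dot\zeta=\sum_i\chi_i(t)Z_i\zeta$ from $t'$ to $t\ge t'$ has norm at most $K\mathrm e^{-\alpha(t-t')}$, for all weights with dwell time $\tau$.

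**Assumption 2 (known input direction).** Matrices $N_i$ are known such that $\Gamma_iN_i+(\Gamma_iN_i)^T$ is positive definite.

**Assumption 3 (jump).** There are a point $y^0$ and a unit vector $h$ such that, near $y^0$, the points with $h^T(y-y^0)<0$ lie in $\Omega_1$ and those with $h^T(y-y^0)>0$ lie in $\Omega_2$. For some $x^0=(y^0,0,\dots,0,z^0)$ we have $F_1(x^0)=0$ and $J:=F_2(x^0)\ne0$.

Assumption 2 is used only for the upper bounds, and Assumption 3 only for the lower bounds.

We call the partition *simple* if there are affine functions $\varphi_i$ with $\bar\Omega_i=\{y:\varphi_i(y)=\max_j\varphi_j(y)\}$ such that, at every $y$, the gradients of the maximal $\varphi_i$ are affinely independent. Partitions into two regions or into parallel slabs are simple. So are the Voronoi partitions of operating points in general position.

A *controller* assigns a nonempty set of solutions of (1) on $[0,\infty)$ to each initial state, admissible reference and admissible disturbance. It is *causal* if, whenever two such data agree on $[0,t]$, each solution for one agrees on $[0,t]$ with some solution for the other. A controller *with preview* needs this property only for data with the same reference on all of $[0,\infty)$. These definitions allow knowledge of the plant, measurement of $d$, and inputs of any size.

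With $e=x-x_m$, the performance guarantee is

$$
\|e(t)\|<\rho(t)=(\rho_0-\rho_\infty)\mathrm e^{-lt}+\rho_\infty,\qquad t\ge0,\tag{3}
$$

where $\rho_0>\rho_\infty>0$ and $l>0$. Let $\rho^*(\bar d)$ be the infimum of the $\rho_\infty$ for which some causal controller ensures (3), with some $\rho_0$ and $l$, for all admissible data with $\|e(0)\|\le1$ and all assigned solutions. Define $\rho^*_{\rm pre}(\bar d)\le\rho^*(\bar d)$ in the same way for controllers with preview.

*Remark 1.* The weighted norms of Liu and Buss (2021) change these quantities only by constant factors. Their assumption that $K_{ri}^*S_i$ is symmetric positive definite for a known $S_i$, where $\Gamma_iK_{ri}^*=\Gamma_{mi}$, gives Assumption 2 with $N_i=(\Gamma_{mi}S_i)^T$.

**Problem.** Determine the orders of $\rho^*(\bar d)$ and $\rho^*_{\rm pre}(\bar d)$ as $\bar d\to0$, and attain them without knowing $a_i$ and $\Gamma_i$.

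## 3. Performance Limitations

This section shows that the two parts of the state impose conflicting demands. To track $z_m$ within $E$, the plant must follow a change of region within a time of order $E$. To track $y_{m,\nu}$ within $E$, it must leave the fast motion of $y$ to the disturbance.

### 3.1. Test References

Let $\omega$ be a smooth function that is bounded together with its derivatives. Suppose that $\omega(0)<0$ and that $\omega$ has finitely many zeros, all simple and at least $\tau$ apart. Let $t_1$ be the first zero, with $t_1=\infty$ if there is none. For $\eta>0$, the *test reference* is defined by

$$
y_m=y^0+\eta\,\omega h,\qquad z_m(0)=z^0,\qquad r=\sum_i\chi_{mi}\Gamma_{mi}^{-1}\big(y_m^{(\nu)}-a_{mi}(x_m)\big).
$$

Write $\sigma=h^T(y-y^0)$ for the signed distance of the plant from the facet.

**Lemma 1.** *Under Assumptions 1 and 3 there are $R_0,\varepsilon_0>0$ with the following property. Let $R\ge R_0$, $E,\bar d\in(0,\varepsilon_0]$ and $T=16E/\|J\|$. For each $\omega$ and all sufficiently small $\eta$, the test reference is admissible, and every solution of (1) with $\|e\|\le E$ on $[t^*,\infty)$ satisfies:*

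*(a) $\|y_j\|\le2E$ on $[t^*,\infty)$ for $2\le j\le\nu$.*

*(b) If $I\subset[t^*,t_1+\nu T]$ is an interval of length $T$ with no zero of $\omega$ in its interior, then $\{t\in I:\sigma(t)\omega(t)<0\}$ has measure at most $T/4$.*

Appendix A contains the proof.

### 3.2. Lower Bounds

**Theorem 1.** *Let Assumptions 1 and 3 hold and let $R\ge R_0$. There are $c>0$ and $c_\nu>0$, the latter depending only on $\nu$, such that for all small $\bar d$:*

*(i) $\rho^*(\bar d)\ge c_\nu\|J\|^{1-1/k}\,\bar d^{1/k}$.*

*(ii) $\rho^*_{\rm pre}(\bar d)\ge c\,\bar d^{(\nu-1)/(\nu+k-2)}$.*

*(iii) If $\tau=0$, then $\rho^*_{\rm pre}(\bar d)\ge c_\nu\|J\|^{1-1/k}\,\bar d^{1/k}$.*

*Proof.* The right-hand sides tend to zero with $\bar d$, so it suffices to consider a controller that ensures (3) with $\rho_\infty<E\le\varepsilon_0$. Choose $t^*>0$ with $\rho(t^*)\le E$. Then $\|e\|\le E$ on $[t^*,\infty)$ for all admissible data.

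We use test references, the initial state $x(0)=x_m(0)$, and disturbances whose only nonzero block is $d_q$. When $d_q$ is specified on an interval, it is extended continuously by constants. On an interval where $d_q$ is smooth,

$$
y^{(\nu-1)}=y_\nu+d_q^{(k-1)}.\tag{4}
$$

If two solutions $x^\pm$ agree at time $t'$, and $\mathcal J$ denotes integration from $t'$, then

$$
y^+-y^-=\mathcal J^{\nu-1}(y_\nu^+-y_\nu^-)+\mathcal J^q(d_q^+-d_q^-).\tag{5}
$$

We also use the mean value theorem for divided differences. If $\sigma\in C^{\nu-1}$ and $\vartheta_1<\dots<\vartheta_\nu$, then some $\vartheta\in[\vartheta_1,\vartheta_\nu]$ satisfies

$$
\sigma^{(\nu-1)}(\vartheta)=(\nu-1)!\sum_{j=1}^\nu\frac{\sigma(\vartheta_j)}{\prod_{i\ne j}(\vartheta_j-\vartheta_i)}.\tag{6}
$$

*Case (i): two references and one disturbance.* Let $\omega^-\equiv-1$. Let $\omega^+$ equal $-1$ on $[0,t^*]$ and have its only zero at $t^*+T$. Use the same $\eta$ for both. On $I=[t^*+T,t^*+2T]$, set

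$$
d_q(t)=\bar d\,\Big(\frac{t-t^*-T}{T}\Big)^{k-1}h .
$$

By causality, there are corresponding solutions $x^\pm$ that agree up to $t^*$. Equation (5) and Lemma 1(a) give

$$
|\sigma^+-\sigma^-|\le\beta:=\frac{4E(2T)^{\nu-1}}{(\nu-1)!}\qquad\text{on }I .
$$

By Lemma 1(b), $\sigma^-\le0\le\sigma^+$ on a closed subset of $I$ of measure at least $T/2$. On that subset, $|\sigma^-|\le\beta$. The subset cannot be covered by $\nu-1$ intervals of length $T/(2\nu)$. Choosing points from left to right, we therefore find $\nu$ points in it at mutual distance at least $T/(2\nu)$. By (6), some $\vartheta\in I$ satisfies

$$
|(\sigma^-)^{(\nu-1)}(\vartheta)|\le(\nu-1)!\,\nu\beta\,(2\nu/T)^{\nu-1}=(4\nu)^\nu E .
$$

By (4), this derivative is at least $\bar d/T^{k-1}-2E$. Hence $\bar d\le((4\nu)^\nu+2)\,ET^{k-1}$. Inserting $T=16E/\|J\|$ proves (i).

*Case (ii): one reference and two disturbances.* Put $\Delta=\bar d^{1/(\nu+k-2)}$ and suppose that $E=c\Delta^{\nu-1}$ with $c\le\|J\|/16$. Then $T\le\Delta$. Let $\omega$ have its only zero at $t_1=t^*+\Delta$, and set

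$$
d_q^\pm(t)=\pm\bar d\,\frac{t-t^*}{\Delta}\,h\qquad\text{on }[t^*,t_1].
$$

The two disturbances agree up to $t^*$, so we can choose solutions $x^\pm$ that do the same.

Lemma 1(b), applied on both sides of $t_1$, shows that each $\sigma^\pm$ has a zero within distance $T$ of $t_1$. Since $|\dot\sigma^\pm|\le2E+\bar d$, we get $|\sigma^\pm(t_1)|\le T(2E+\bar d)$. Together with (5), this gives

$$
\frac{2\bar d\Delta^q}{(q+1)!}-4E\Delta^{\nu-1}\le\sigma^+(t_1)-\sigma^-(t_1)\le2T(2E+\bar d).
$$

We have $\bar d\Delta^q=\Delta^{2\nu-2}$ and $\bar d\le\Delta^{\nu-1}$. Division by $\Delta^{2\nu-2}$ yields

$$
\frac2{(q+1)!}\le4c+\frac{32c(2c+1)}{\|J\|},
$$

which is false for small $c$. This proves (ii).

*Case (iii): a rapidly switching reference.* Let the zeros of $\omega$ be $t^*+jT$ for $1\le j\le\nu-1$. On $[t^*,t^*+\nu T]$, set

$$
d_q(t)=-(-1)^\nu\,\bar d\,\Big(\frac{t-t^*}{\nu T}\Big)^{k-1}h .
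$$

For $1\le j\le\nu$, Lemma 1(b) gives a point $\vartheta_j\in(t^*+(j-1)T,\,t^*+jT)$ with $(-1)^j\sigma(\vartheta_j)\ge0$. The $j$-th denominator in (6) has sign $(-1)^{\nu-j}$. Thus $(-1)^\nu\sigma^{(\nu-1)}(\vartheta)\ge0$ at some point, and (4) gives $\bar d\le2E(\nu T)^{k-1}$. This proves (iii). ∎

*Remark 2.* Cases (i) and (ii) use at most one switch, so a longer dwell time does not remove the limitation. Case (i) uses a single disturbance, so it also applies to controllers that know the future of $d$. Its divided-difference step is the standard sublevel set argument; see Carbery et al. (1999).

## 4. Robust Control Design

We now attain the bounds of Theorem 1. An inner loop makes $y$ follow $y_m+b$, where $b$ is a small offset. The offset is then chosen to control the time that the plant spends in each region.

### 4.1. Offset Tracking

For a time scale $\Delta\in(0,1]$, put

$$
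\delta=\bar d\Delta^q,\qquad E=\delta/\Delta^{\nu-1}\ge\bar d .
$$

Let $b$ have a locally Lipschitz derivative of order $\nu-1$. To absorb the initial error, define

$$
\bar b(t)=(1-\psi(t))\sum_{j=1}^\nu\frac{t^{j-1}}{(j-1)!}\big(y_j(0)-y_{m,j}(0)\big)+\psi(t)b(t).
$$

The control law is

$$
\theta_j=\frac{\Delta^{j-1}}{\delta}\big(y_j-y_{m,j}-\bar b^{(j-1)}\big),\qquad
w=\sum_{j=1}^\nu\binom{\nu-1}{j-1}\theta_j,\qquad
u_i=-\frac{N_iw}{1-\|w\|^2}.\tag{7}
$$

This is a funnel controller (Ilchmann et al., 2002) applied to a scaled combination of errors, as in Chowdhury and Khalil (2019). It reduces the output error at the expense of the remaining states, a mechanism familiar from almost disturbance decoupling (Willems, 1981). It does not use $a_i$ or $\Gamma_i$.

**Lemma 2.** *Let Assumption 2 hold, and consider admissible data with $\|e(0)\|\le1$. Solutions of (1), (7) exist, and each extends to $[0,\infty)$. For a constant $\kappa$ depending only on $\nu$, they satisfy*

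$$
\|y-y_m-b\|\le\kappa\delta\qquad\text{for }t\ge1.\tag{8}
$$

*Suppose in addition that*

$$
E\le\Delta,\qquad\|b^{(j)}\|\le CE\quad(0\le j<\nu),\qquad\|b^{(\nu)}\|\le C.\tag{9}
$$

*Then $\|\xi-\xi_m\|\le C$ on $[0,1]$, $\|\xi-\xi_m\|\le CE$ on $[1,\infty)$, and $\|u_i(t)\|\le C(1+\sup_{[0,t]}\|z\|)$.*

The internal error $e_z=z-z_m$ obeys

$$
\dot e_z=\sum_i\chi_iZ_ie_z+\sum_i\chi_iG_i(\xi-\xi_m)+\sum_i(\chi_i-\chi_{mi})F_i(x_m)+d_z.\tag{10}
$$

**Lemma 3.** *In the setting of Lemma 2, let (9) and Assumption 1 hold with $\tau>0$. Suppose that $\chi=\chi_m$ at all $t\ge1$ outside the intervals $[t_j-E,t_j+E]$ around the switching instants of the reference. If $E$ is small enough, then*

$$
\|e(t)\|\le C\mathrm e^{-\alpha t/2}+CE,\qquad\|u_i(t)\|\le C\qquad\text{for all }t\ge0.\tag{11}
$$

The two lemmas are proved in Appendices B and C. Estimate (11) gives (3) with $\rho_\infty=2CE$, and with $\rho_0$ and $l$ independent of $\bar d$. Since every closed-loop solution can be extended, (7) is a causal controller in the sense of Section 2 whenever $b$ is generated causally.

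### 4.2. References with a Dwell Time

We pull the output toward a point $\hat y(t)$ inside the active region of the reference:

$$
b=\lambda(\hat y-y_m),\qquad0<\lambda\le1.\tag{12}
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\tau>0$, and let $\bar d$ be small.*

*(i) There is a causal offset for which (7) ensures (11) with $E=\bar d^{1/k}$.*

*(ii) If the partition is simple, there is an offset using a preview of length $\tau/2$ for which (7) ensures (11) with $E=\bar d^{(\nu-1)/(\nu+k-2)}$.*

*Proof.* For $t\ge1$, (8) and (12) give

$$
y=(1-\lambda)y_m+\lambda\tilde y,\qquad\|\tilde y-\hat y\|\le\kappa\delta/\lambda.\tag{13}
$$

Let $i$ be the active subsystem of the reference, so that $y_m\in\bar\Omega_i$. If $\tilde y$ is interior to $\Omega_i$, then so is $y$ by convexity, and $\chi=\chi_m$. By Lemma 3, it suffices to verify (9) and to keep $\tilde y$ in this interior outside the intervals $[t_j-E,t_j+E]$.

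*Case (i).* Take $\Delta=\bar d^{1/k}$, so that $\delta=\Delta^\nu$ and $E=\Delta$. Extend $\chi_m$ as a constant to negative times and set

$$
\hat y(t)=\int_0^1\psi'(\vartheta)\sum_i\chi_{mi}(t-\Delta\vartheta)\,y_i^*\,\mathrm d\vartheta,\qquad\lambda=\frac{2\kappa\delta}{\varrho}.
$$

Then $\|b^{(j)}\|\le C\Delta^{\nu-j}$ for $j\le\nu$, which gives (9). Outside the intervals $[t_j,t_j+\Delta]$ we have $\hat y=y_i^*$, and (13) gives $\|\tilde y-y_i^*\|\le\varrho/2$.

*Case (ii).* Take $\Delta=\bar d^{1/(\nu+k-2)}$, so that $E=\Delta^{\nu-1}$ and $\delta=E^2$.

The reference can switch from $i$ to $i'$ only if $\bar\Omega_i$ and $\bar\Omega_{i'}$ have a common point. At such a point, affine independence provides a direction along which $\varphi_i$ and $\varphi_{i'}$ remain equal and exceed all other $\varphi_j$. The two regions therefore share a facet.

For each such ordered pair, fix a smooth path on $[-\tau/2,\tau/2]$ from $y_i^*$ to $y_{i'}^*$ that is constant near both ends. Let it be interior to $\Omega_i$ at negative times, cross the facet transversally at time zero, and be interior to $\Omega_{i'}$ afterwards. Let $\hat y$ follow the appropriate path on $[t_j-\tau/2,t_j+\tau/2]$, and let it rest at the active operating point otherwise.

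There are finitely many paths. Hence $\hat y$ has uniformly bounded derivatives, and there is $\varrho'>0$ such that the active region contains the open ball around $\hat y(t)$ of radius $\varrho'\min\{1,\inf_j|t-t_j|\}$. Set $\lambda=2\kappa E/\varrho'$. Then (9) holds, and (13) gives $\|\tilde y-\hat y\|\le\varrho'E/2$. Thus $\tilde y$ lies in that ball outside the intervals $[t_j-E,t_j+E]$. ∎

### 4.3. References without a Dwell Time

If the reference switches arbitrarily fast, the plant cannot reproduce each switch. We regulate the differences of the occupation times instead:

$$
v_i(t)=\int_1^t(\chi_i-\chi_{mi})\,\mathrm d\vartheta\quad(t\ge1),\qquad v_i(t)=0\quad(t\le1).
$$

**Theorem 3.** *Let Assumptions 1 and 2 hold with $\tau=0$, let the partition be simple, and let $\bar d$ be small. There is a causal offset for which (7) ensures (11) with $E=\bar d^{1/k}$. Both the plant and the reference may slide.*

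*Proof.* Take $\Delta=E=\bar d^{1/k}$, so that $\delta=\Delta^\nu$.

*Step 1: the offset.* Call $i$ *$\varepsilon$-active* at $y$ if $\varphi_i(y)\ge\max_j\varphi_j(y)-\varepsilon$. There are $\varepsilon>0$ and a smooth function $W(y)\in\mathbb R^{p\times s}$ such that

$$
(\nabla\varphi_i-\nabla\varphi_j)^TW(y)v=v_i-v_j\qquad\text{for all }v\in\mathbb R^s\tag{14}
$$

whenever $\|y\|\le R$ and $i,j$ are $\varepsilon$-active at $y$. Indeed, at each point, affine independence gives a constant matrix that satisfies (14) for the maximal indices. On a small neighbourhood and for a small $\varepsilon$, no other index is $\varepsilon$-active. Cover the ball $\|y\|\le R$ by finitely many such neighbourhoods, take the least $\varepsilon$, and combine the matrices with a smooth partition of unity.

Define

$$
\hat v(t)=\int_0^1\psi'(\vartheta)\,v(t-\Delta-\Delta\vartheta)\,\mathrm d\vartheta,\qquad b=-\Delta^{\nu-1}W(y_m)\hat v.
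$$

Since $|\dot v_i|\le1$, we have

$$
|\hat v_i-v_i|\le2\Delta,\qquad\|\hat v^{(j)}\|\le C\Delta^{1-j}\quad(1\le j\le\nu).\tag{15}
$$

On each interval of length $\Delta$, the signal $\hat v$ is fixed by the earlier part of the solution. The proof of Lemma 2 therefore applies interval by interval and gives global existence and (8).

*Step 2: a bound on the occupation errors.* Write $v(S)=\sum_{i\in S}v_i$, and note that $v(\mathcal I)=0$. Consider

$$
V=\max_{\emptyset\ne S\subsetneq\mathcal I}\frac{v(S)}{|S|(s-|S|)}.
$$

Then $v(S')\le V|S'|(s-|S'|)$ for every $S'\subset\mathcal I$, and in particular $|v_i|\le(s-1)V$. Let $S$ attain the maximum, and let $i\in S$ and $j\notin S$. Comparing $S$ with $S\setminus\{i\}$ and with $S\cup\{j\}$ gives $v_i\ge(s-2|S|+1)V$ and $v_j\le(s-2|S|-1)V$. Hence

$$
v_i-v_j\ge2V.\tag{16}
$$

Put $D=\max_{i,j}\|\nabla\varphi_i-\nabla\varphi_j\|$ and $L=3+\kappa D$. Consider a time with $L\Delta<V<2L\Delta$. By (8) and (15), $\|y-y_m\|\le C\Delta^\nu$ at this time.

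Suppose that $\chi_i>0$ for some $i\in S$ and $\chi_{mj}>0$ for some $j\notin S$. Then $\varphi_i$ is maximal at $y$ and $\varphi_j$ is maximal at $y_m$. For small $\Delta$, both indices are $\varepsilon$-active at $y_m$. Using (8) and (14)–(16), we obtain the contradiction

$$
0\le(\nabla\varphi_i-\nabla\varphi_j)^T(y-y_m)
\le-\Delta^{\nu-1}(\hat v_i-\hat v_j)+\kappa D\Delta^\nu
\le(-2L+4+\kappa D)\Delta^\nu<0.
$$

Therefore $\sum_{i\in S}\chi_i=0$ or $\sum_{i\in S}\chi_{mi}=1$. In both cases $\dot v(S)\le0$.

The function $V$ is Lipschitz in time, and its derivative almost everywhere equals that of a maximizing term. Thus $\dot V\le0$ almost everywhere on the set where $L\Delta<V<2L\Delta$. Since $V=0$ at $t=1$, it follows that $V\le L\Delta$ for all time. With (15), this gives $\|b^{(j)}\|\le C\Delta^{\nu-j}$ for $j\le\nu$, and hence (9).

*Step 3: the internal error.* Let $\zeta=e_z-\sum_iv_iF_i(x_m)$. For $t\ge1$, differentiation cancels the third sum in (10). Since $x_m$ and $\dot x_m$ are bounded, $\|v\|\le C\Delta$ and $\|\xi-\xi_m\|\le C\Delta$, we get

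$$
\Big\|\dot\zeta-\sum_i\chi_iZ_i\zeta\Big\|\le C\Delta .
$$

On $[0,1]$, (10) gives $\|e_z\|\le C$. Assumption 1 now yields the error bound in (11), and Lemma 2 yields the input bound. ∎

*Remark 3.* The passage from occupation times to states in Step 3 also underlies sum-up rounding (Sager et al., 2012). The use of a polyhedral function adapted to the switching directions is inspired by Dupuis and Ishii (1991).

Theorems 1–3 together give the exact orders.

**Corollary 1.** *Let Assumptions 1–3 hold and let $R\ge R_0$.*

*(i) If $\tau>0$, then $\rho^*\asymp\bar d^{1/k}$.*

*(ii) If $\tau>0$ and the partition is simple, then $\rho^*_{\rm pre}\asymp\bar d^{(\nu-1)/(\nu+k-2)}$.*

*(iii) If $\tau=0$ and the partition is simple, then $\rho^*\asymp\rho^*_{\rm pre}\asymp\bar d^{1/k}$.*

*Each order is attained without knowledge of $a_i$ and $\Gamma_i$, with inputs bounded uniformly in $\bar d$.*

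*Remark 4.* If all $F_i$ coincide, Lemma 2 with $\Delta=1$ and $b=0$, together with (10), gives an error of order $\bar d$. The loss therefore requires an unmatched difference between subsystems. It does not arise from the matched differences treated by di Bernardo et al. (2013, 2016).

## 5. Examples

### 5.1. Shared and Independent Switching

Let $p=q=1$, $\Omega_1=(-\infty,0)$, $\Omega_2=[0,\infty)$ and

$$
\dot y_\nu=u+d_\nu,\qquad\dot z=-z+y+\chi_2+d_z,
$$

so that $n=\nu+1$. Choose $\Gamma_{mi}=1$ and $a_{mi}(x)=-\sum_{j=1}^\nu\binom{\nu}{j-1}y_j$. Both subsystems have the same controllable pair $(A,B)$. Both reference subsystems have the same matrix $A_m$, and all its eigenvalues equal $-1$. The matching equations and the Lyapunov inequalities of Liu and Buss (2021) thus hold with a common Lyapunov matrix.

If the reference uses the indicator functions of the plant, the nominal feedback gives $\dot e=A_me+d$. The steady-state error is then at most $C\bar d$ under arbitrary switching.

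If the reference switches on its own state, Corollary 1 applies with $x^0=0$ and $J=1$. For $R\ge R_0$ and every $\tau>0$,

$$
\rho^*\asymp\bar d^{1/(n-2)},\qquad\rho^*_{\rm pre}\asymp\bar d^{(n-2)/(2n-5)}.
$$

With four states, these orders are $\bar d^{1/2}$ and $\bar d^{2/3}$. As $n$ grows, the first exponent tends to zero, while the second stays above $1/2$.

### 5.2. A Rectangular Partition

The next example shows that Theorem 3 fails for general convex partitions. Let $p=2$, $y=(y^a,y^b)$, $a_i=0$ and $\Gamma_i=I$. Let $\Omega_1$ be the negative quadrant, $\Omega_2$ the positive quadrant, and $\Omega_3,\Omega_4$ the other two. The internal dynamics are

$$
\dot z^a=-z^a+\chi_2-\chi_1+d_z^a,\qquad\dot z^b=-z^b+\chi_3+\chi_4+d_z^b .
$$

Assumptions 1 and 2 hold for every $\tau\ge0$.

**Theorem 4.** *For this system, with $\tau=0$, $k\ge2$, $R$ sufficiently large and $\bar d$ small,*

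$$
\rho^*_{\rm pre}(\bar d)\ge c\,\bar d^{(\nu-1)/(\nu k-1)}.
$$

*The exponent is strictly smaller than $1/k$.*

*Proof.* Put

$$
E=c\,\bar d^{(\nu-1)/(\nu k-1)},\qquad\Delta=\bar d^{\nu/(\nu k-1)},\qquad\delta=\bar d\Delta^q,\qquad T=4E .
$$

Then $E\Delta^{\nu-1}=c\delta$ and $E^{\nu+1}=c^{\nu+1}\delta$. Suppose that a controller with preview ensures $\|e\|\le E$ on $[t^*,\infty)$.

Take $y_m=\eta\sin(\pi t/T)\,(1,1)^T$, $z_m(0)=0$ and $x(0)=x_m(0)$. For small $\eta$ this reference is admissible, $z_m^b\equiv0$, and $\|y_\nu\|\le2E$ after $t^*$. For signs $\epsilon_j=\pm1$ with $0\le j<\lceil2/\Delta\rceil$, set

$$
d_q(t)=\frac{\bar d\,\epsilon_j}{2}\sin^2\!\Big(\frac{\pi(t-t^*)}{\Delta}\Big)(1,-1)^T\qquad\text{on }[t^*+j\Delta,\;t^*+(j+1)\Delta].
$$

Let $d$ vanish at all other times and in all other blocks.

Go through the sign sequences in lexicographic order. For each, choose a solution that agrees with the preceding one for as long as the disturbances agree. Then any two chosen solutions with the same $\epsilon_0,\dots,\epsilon_{j-1}$ agree up to $t^*+j\Delta$. Write $\sigma=y^a+y^b$, $\varsigma=y^a-y^b$ and $I=[t^*+1,t^*+2]$.

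*Step 1: little time is spent in $\Omega_3\cup\Omega_4$.* If $|\sigma|<|\varsigma|$, then $\chi_3+\chi_4=1$. Since $|z^b|\le E$, integrating its equation over $I$ shows that this occurs on a set of measure at most $3E$.

*Step 2: $\sigma$ is often small.* Suppose that $\sigma$ had the sign strictly opposite to $\sin(\pi t/T)$ throughout an interval $(jT,(j+1)T)$ after $t^*$. Then $z^a-z_m^a$ would change by at least $(1-E)T>2E$, which is impossible. Hence $\sigma$ has a zero in every interval $(2jT,2(j+1)T)$ after $t^*$.

The disturbance does not enter the equations for $\sigma$, so $|\sigma^{(\nu-1)}|\le3E$. By Rolle's theorem, each lower derivative vanishes somewhere in every interval of length $2\nu T$. Consequently

$$
|\dot\sigma|\le3E(2\nu T)^{\nu-2}=C_1E^{\nu-1},\qquad C_1=3(8\nu)^{\nu-2}.
$$

Define

$$
c_0=\frac14\int_0^1\frac{(1-\vartheta)^{q-1}}{(q-1)!}\sin^2(\pi\vartheta)\,\mathrm d\vartheta .
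$$

For small $\bar d$, $I$ contains at least $1/(4T)$ of the intervals $(2jT,2(j+1)T)$. In each of them, $|\sigma|\le c_0\delta$ for a time of at least $\min\{T,\,c_0\delta/(C_1E^{\nu-1})\}$. The total time is at least $\min\{1/4,\,c_1\delta/E^\nu\}$, where $c_1=c_0/(16C_1)$.

*Step 3: changing one sign.* Fix $t\in I$ and choose $j$ with $\Delta\le t-t^*-j\Delta<2\Delta$. Pair the sign sequences that differ only in $\epsilon_j$, and apply (5) from $t^*+j\Delta$.

For small $c$, the term containing $y_\nu$ contributes at most $6E(2\Delta)^{\nu-1}\le c_0\delta$ to the differences in $\sigma(t)$ and in $\varsigma(t)$. The disturbance term contributes nothing to the first difference, and at least $8c_0\delta$ in modulus to the second.

If one member of a pair has $|\sigma(t)|\le c_0\delta$, then both have $|\sigma(t)|\le2c_0\delta$, and at least one has $|\varsigma(t)|\ge7c_0\delta/2$. So the number of sequences with $|\sigma(t)|<|\varsigma(t)|$ is at least half the number with $|\sigma(t)|\le c_0\delta$. Integrating over $I$ and using Steps 1 and 2 gives

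$$
6E\ge\min\{1/4,\;c_1\delta/E^\nu\}.
$$

For small $\bar d$ this means $6c^{\nu+1}\ge c_1$, which fails for small $c$. ∎

## 6. Conclusion

We studied minimum-phase PWA systems of the form (1) whose internal dynamics jump at a rest point on a facet. For $k\ge2$, an error guarantee that is linear in the unmatched disturbance cannot survive when the reference model switches on its own state. With a dwell time, the optimal order is $\bar d^{1/k}$, and unknown matched parameters do not worsen it. On simple partitions, and under the corresponding stability assumption, neither a dwell time nor preview improves the exponent by itself, while the two together do for $k\ge2$. For the four-quadrant partition without a dwell time we proved a strictly worse lower bound, but no matching upper bound. That case remains open, as do partitions that depend on the full state or on the input.

## Appendix A. Proof of Lemma 1

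As $\eta\to0$, $\xi_m$ tends uniformly to $(y^0,0,\dots,0)$ and $y_m^{(\nu)}$ tends uniformly to zero. This proves (a). By Assumption 1, for small $\eta$ the signals $x_m$ and $r$ are bounded by a constant $R_0$ that does not depend on $\omega$. The test reference is therefore admissible.

The matrix $Z_1$ is Hurwitz and $F_1(x^0)=0$. Hence $x_m\to x^0$ uniformly for $t\le t_1$ as $\eta\to0$. Since $\|\dot z_m\|\le C$, for small $\eta$ both $x_m$ and $x$ lie within $CE$ of $x^0$ on $I$.

Each $\bar\Omega_i$ is the closure of its interior, so only $\bar\Omega_1$ and $\bar\Omega_2$ meet a small neighbourhood of $y^0$. For small $\varepsilon_0$ it follows that

$$
\|\dot e_z-(\chi_2-\chi_{m2})J\|\le\|J\|/8\qquad\text{on }I .
$$

In the interior of $I$, $\chi_{m2}$ is identically $0$ or identically $1$. Thus $\chi_2-\chi_{m2}$ does not change sign, and integration gives

$$
\|J\|\int_I|\chi_2-\chi_{m2}|\,\mathrm dt\le2E+\frac{\|J\|T}{8}=\frac{\|J\|T}{4}.
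$$

The integrand equals $1$ wherever $\sigma\omega<0$. This proves (b). ∎

## Appendix B. Proof of Lemma 2

On $\{\|w\|<1\}$, the closed loop is a locally bounded differential inclusion with nonempty compact convex values. It is measurable in time and upper semicontinuous in the state. Its solutions therefore exist locally and can be continued as long as they stay in a compact subset of this domain (Filippov, 1988, §7).

By the choice of $\bar b$, all $\theta_j(0)$ vanish. For $j<\nu$,

$$
\Delta\dot\theta_j=\theta_{j+1}+\frac{\Delta^jd_j}{\delta},\qquad
\theta_\nu=w-\sum_{j<\nu}\binom{\nu-1}{j-1}\theta_j .
$$

The disturbance term is zero for $j<q$ and has norm at most $\Delta^{j-q}\le1$ otherwise. In the time variable $t/\Delta$, each of the $p$ channels is a linear system with characteristic polynomial $(X+1)^{\nu-1}$. Its inputs are $w$ and the disturbance terms. Hence $\|\theta_j\|\le\kappa$ for all $j\le\nu$ while $\|w\|<1$, with $\kappa$ depending only on $\nu$. It follows that $\xi$ is bounded on bounded time intervals, and so is $z$ by linear growth.

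Differentiating $w$ gives

$$
E\dot w=\sum_i\chi_i\Gamma_iu_i+f,\qquad\|f\|\le C\big(1+\|x\|+\|\bar b^{(\nu)}\|+E/\Delta\big).
$$

By Assumption 2, for some $\gamma>0$,

$$
E\,w^T\dot w\le-\frac{\gamma\|w\|^2}{1-\|w\|^2}+\|w\|\,\|f\| .
$$

Since $w(0)=0$, we obtain

$$
\frac{\|w(t)\|}{1-\|w(t)\|^2}\le\frac1\gamma\operatorname*{ess\,sup}_{[0,t]}\|f\|.\tag{17}
$$

Thus $\|w\|$ stays away from $1$ on bounded intervals, and every solution extends to $[0,\infty)$. The bound on $\theta_1$ gives (8).

Finally, $\|y_j-y_{m,j}\|\le\|\bar b^{(j-1)}\|+\kappa E$. Under (9), the derivatives of $\bar b$ up to order $\nu$ are bounded by $C$, and $\bar b=b$ for $t\ge1$. This gives the bounds on $\xi-\xi_m$, and (17) gives the input bound. ∎

## Appendix C. Proof of Lemma 3

Let $m$ be the indicator function of $[0,1]\cup\bigcup_j[t_j-E,t_j+E]$. The dwell time implies

$$
\int_{t'}^tm\,\mathrm d\vartheta\le1+2E\Big(1+\frac{t-t'+2}{\tau}\Big).
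$$

The matrices $\sum_i\chi_iZ_i$ and $\sum_i\chi_{mi}Z_i$ differ by at most $Cm$ in norm. By Assumption 1 and Gronwall's inequality, for small $E$ the transition matrix $\Phi$ of the former satisfies

$$
\|\Phi(t,t')\|\le K\exp\Big(-\alpha(t-t')+KC\int_{t'}^tm\,\mathrm d\vartheta\Big)\le C\mathrm e^{-\alpha(t-t')/2}.
$$

By Lemma 2, the remaining terms of (10) have norm at most $C(E+m)$. In the variation of constants formula, the initial value and the interval $[0,1]$ contribute at most $C\mathrm e^{-\alpha t/2}$. The term $CE$ contributes at most a constant times $E$. The switching intervals contribute at most $CE\sum_{j\ge0}\mathrm e^{-\alpha j\tau/2}$. This proves the error bound in (11). In particular $z$ is bounded, and Lemma 2 gives the input bound. ∎
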